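# Margins on a Ladder: Sharp Mistake Bounds for Multi-Layer Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single neuron with margin $\gamma$ can be learned online with $\gamma^{-2}$ mistakes. For networks with $L$ hidden layers of sign neurons, all with margin $\gamma$, the known bound that is free of width and dimension is $\gamma^{-O(L)}$ (Daniely, Mehalel and Mossel, 2025). We show that this exponential dependence on depth is unnecessary, by viewing the network as a neural Hilbert ladder (Chen, 2024) and drawing one shared sample of neurons per layer. First, we give a learner that makes $O(L\gamma^{-4}\log(L/\gamma)+q\gamma^{-2})$ mistakes on networks with $q$ outputs, without knowing $L$, $\gamma$ or the widths. Second, we prove that this is optimal up to an absolute constant for all depths from order $\log\log(1/\gamma)$ to $e^{c/\gamma^2}$, and up to one logarithm at smaller depths. Finally, we show that for binary labels the optimal number of mistakes saturates at $e^{\Theta(1/\gamma^2)}$, however deep the network is.

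## 1. Introduction

The Perceptron theorem is the basic example of a learning guarantee that ignores the number of parameters. If a unit vector classifies a sequence of points in the unit ball with margin $\gamma$, then the labels can be predicted online with at most $\gamma^{-2}$ mistakes, in any dimension (Novikoff, 1962). It is natural to ask what becomes of this guarantee when such neurons are stacked into a network.

Daniely, Mehalel and Mossel (2025) studied this question for feedforward networks with the sign activation. They showed that a margin in the first layer alone does not give a dimension-free bound. They then introduced the *extended margin assumption*, under which every neuron has margin $\gamma$ on the input it receives. For depth $L$ and $Y$ labels, they proved a mistake bound of approximately $(\log Y)/\gamma^{O(L)}$. This leaves open whether each layer must multiply the number of mistakes by a power of $1/\gamma$.

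The exponential has a simple source. A neuron with a margin can be replaced by a vote among $\mathrm{poly}(1/\gamma)$ of its inputs, and doing so recursively unfolds the network into a tree with $\gamma^{-O(L)}$ leaves. A similar blow-up occurs in approximation theory, for the tree spaces of E and Wojtowytsch (2020). There, Chen (2024) avoided it by describing a network as a *neural Hilbert ladder* (NHL). All neurons of a layer lie in one Hilbert space, generated by one probability measure on the layer below, so a single sample from that measure serves all of them.

Chen's theorem does not apply to our problem as it stands. It concerns mean squared error under a fixed input distribution, and it pays the Lipschitz constant of the activation at every layer. Replacing the sign by a ramp of slope $1/\gamma$ therefore brings back $\gamma^{-O(L)}$. We are led to two questions:

- *Is the exponential dependence on depth necessary for online learning under the extended margin assumption?*
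- *If not, what is the optimal number of mistakes?*

We answer them by adding error correction to the sampled ladder. With $q$ output neurons, and hence $Y=2^q$ labels, we obtain the following.

i. *Near-linear dependence on depth:* $O(L\gamma^{-4}\log(L/\gamma)+q\gamma^{-2})$ mistakes suffice.

ii. *Adaptivity and robustness:* One learner achieves this for all $L$ and $\gamma$. It tolerates corrupted rounds, and a fraction $c\gamma^2$ of neurons without margin in every hidden layer.

iii. *Optimality:* The bound is tight, including its logarithm, when $C\log\log(1/\gamma)\le L\le e^{c/\gamma^2}$ and $q\le e^{c/\gamma^2}$.

iv. *Saturation:* For binary labels, $e^{O(1/\gamma^2)}$ mistakes suffice at every depth, and the order of the exponent is optimal.

Section 2 sets up the problem. Section 3 constructs the random ladder, from which Section 4 derives (i) and (ii). Sections 5 and 6 establish (iii) and (iv), and Section 7 reviews earlier work. Proofs are in the appendices.

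## 2. Background

### 2.1 Basic Notations

We write $[n]=\{1,\dots,n\}$, let $\mathbb B^d$ be the Euclidean unit ball of $\mathbb R^d$, and set $\operatorname{sgn}(0)=1$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

For the relative entropy $\mathrm{KL}$, we use the chain rule, the data processing inequality, the identity $\mathrm{KL}(\mathcal N(a,I)\,\|\,\mathcal N(0,I))=\|a\|^2/2$, and the Donsker–Varadhan inequality for bounded $\varphi$:

$$\log \mathbb E_P\, e^{\varphi}\ \ge\ \mathbb E_Q\,\varphi-\mathrm{KL}(Q\|P). \tag{1}$$

### 2.2 Multi-Layer Threshold Networks

A network with $L\ge1$ hidden layers has widths $d_0=d,\ d_1,\dots,d_L,\ d_{L+1}=q$. Neuron $i$ of layer $l$ has a unit weight vector $w^{(l)}_i\in\mathbb R^{d_{l-1}}$. On input $x^{(0)}=x\in\mathbb B^d$, the network computes, for $l\in[L+1]$,

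$$h^{(l)}_i(x)=\langle w^{(l)}_i,x^{(l-1)}\rangle,\qquad s^{(l)}_i(x)=\operatorname{sgn}h^{(l)}_i(x),\qquad x^{(l)}=s^{(l)}(x)/\sqrt{d_l},$$

and returns $f(x)=s^{(L+1)}(x)\in\{\pm1\}^q$. The normalization does not affect $f$. It places every neuron in the setting of the Perceptron theorem, with a unit weight vector and an input in the unit ball.

The network has *margin $\gamma$ at $x$* if $|h^{(l)}_i(x)|\ge\gamma$ for all $l$ and $i$. It has *margin $(\gamma,\eta)$ at $x$* if this holds for all output neurons and for all but a fraction $\eta$ of each hidden layer. The exceptional neurons may depend on $x$. Throughout, $0<\gamma\le1/2$.

### 2.3 Online Learning

In round $t$, the learner sees $x_t\in\mathbb B^d$, predicts a label in $\{\pm1\}^q$, and then sees the true label $y_t$. It makes a mistake if the two differ (Littlestone, 1988).

Consider the finite sequences labelled by some network with $L$ hidden layers, of arbitrary widths, that has margin $\gamma$ at every $x_t$. We let $\mathrm{OPT}(L,\gamma,q)$ be the supremum over $d$ of the best worst-case number of mistakes of a deterministic learner on these sequences. Computation is not restricted.

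### 2.4 The Network as a Ladder

Let $\mu^{(l)}$ be the uniform measure on $[d_l]$. For neuron $i$ of layer $l+1$, with $l\in[L]$, put $\xi_i(j)=\sqrt{d_l}\,w^{(l+1)}_{i,j}$. Then

$$h^{(l+1)}_i(x)=\int \xi_i(j)\,s^{(l)}_j(x)\,\mu^{(l)}(dj),\qquad \int\xi_i^2\,d\mu^{(l)}=1. \tag{2}$$

Thus every pre-activation of layer $l+1$ lies in the unit ball of the reproducing kernel Hilbert space with kernel $\int s^{(l)}_j(x)s^{(l)}_j(x')\,\mu^{(l)}(dj)$. These spaces form an NHL in the sense of Chen (2024). The feature of (2) that we need is that the same measure $\mu^{(l)}$ works for every $i$.

## 3. Encoding Networks by Random Ladders

Our goal is a single distribution over predictors that can imitate any network with a margin after a small change of measure.

**Definition 1.** A *prior* is a probability space $(\Omega,P)$ together with predictors $F_\omega:\mathbb B^d\to\{\pm1\}^q$ that are measurable in $\omega$ at each input. It *encodes $f$ on a set $\mathcal X$ at cost $K$* if there is a probability measure $Q$ on $\Omega$ such that

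$$\mathrm{KL}(Q\|P)\le K\qquad\text{and}\qquad Q\big(F_\omega(x)_j\ne f(x)_j\big)\le \tfrac18\quad\text{for all }x\in\mathcal X,\ j\in[q].$$

By (2), a block of $O(\gamma^{-2})$ neurons sampled from one layer gives the sign of any neuron in the next layer with a small constant error probability. This is not enough to continue upward, since wrong signs on a fraction of order $\gamma^2$ of a layer can already destroy the next margin. Majority voting would reduce the error at the price of an extra logarithm. Instead, we turn the errors into mean-zero noise, which the next layer averages away.

For $N\ge0$, let $a_N=4^{-N}\binom{2N}{N}$ and

$$\Psi_N(v_0,\dots,v_{2N})=2^{N+1}a_N\,v_0\prod_{j=1}^N(1-v_{2j-1}v_{2j}).$$

**Lemma 2.** *Let $s\in\{\pm1\}$, and let $v_0,v_1,\dots$ be i.i.d. signs with $\mathbb P(v_0\ne s)\le1/32$. Let $N$ be independent of them, with $\mathbb P(N=j)=2^{-j-1}$ for $j\ge0$. Then $Z=\Psi_N(v_0,\dots,v_{2N})$ satisfies $\mathbb EZ=s$ and $\mathbb EZ^2\le4$. The expected number of signs used is $3$.*

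The lemma is proved in Appendix A.1. Note that $Z$ is exactly unbiased even though the error probability is unknown.

### 3.1 Construction of the Prior

Given $L$ and $\gamma$, set

$$m=\lceil2^{12}\gamma^{-2}\rceil,\qquad \beta=\frac1{128m},\qquad T=\big\lceil2^{11}\log(32L/\beta)\big\rceil, \tag{3}$$

except that $T=1$ when $L=1$. The predictor has $L$ layers of real-valued *units*, and each layer consists of $T$ blocks of $m$ units. We write $Z^{(l)}_\tau(x)\in\mathbb R^m$ for the outputs of block $\tau$ in layer $l$.

- A *vote of level $1$* has a parameter $u\in\mathbb R^d$ and returns $\operatorname{sgn}\langle u,x\rangle$.
- A *vote of level $l+1$* has parameters $\tau\in[T]$ and $u\in\mathbb R^m$, and returns $\operatorname{sgn}\langle u,Z^{(l)}_\tau(x)\rangle$.
- A *unit of layer $l$* has a parameter $N$ and its own $2N+1$ votes of level $l$. It applies $\Psi_N$ to them.
- Each of the $q$ outputs is a single vote of level $L+1$.

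Under the prior $P_{L,\gamma}$, every $N$ has the law in Lemma 2, every $\tau$ is uniform, and every $u$ is standard Gaussian. All are drawn independently.

**Theorem 3.** *Let $f$ be any network with $L$ hidden layers, and let $\mathcal X$ be the set of inputs at which it has margin $(\gamma,2^{-21}\gamma^2)$. Then $P_{L,\gamma}$ encodes $f$ on $\mathcal X$ at cost*

$$\tfrac m2\,(3LTm+q)\ \le\ C\big(L\gamma^{-4}\log(L/\gamma)+q\gamma^{-2}\big).$$

In the proof (Appendix A.2), each unit of layer $l$ imitates a neuron drawn from $\mu^{(l)}$. We show that, with high probability, all but a fraction $\beta$ of each layer can be imitated without bias. The fraction is the same at every level, so errors are not amplified with depth.

## 4. Mistake Bounds

Weighted majority (Littlestone and Warmuth, 1994) converts a prior into a learner.

**Lemma 4.** *For every prior there is a deterministic learner with the following property. If the prior encodes $f$ on $\mathcal X$ at cost $K$, then on every finite sequence the learner makes at most $5K+4E$ mistakes, where $E$ counts the rounds with $x_t\notin\mathcal X$ or $y_t\ne f(x_t)$.*

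Applying it to a mixture of the priors $P_{L,\gamma}$ gives our main upper bound, and hence (i) and (ii).

**Theorem 5.** *For every $d$ and $q$ there is a deterministic learner such that, for every finite sequence, every $L\ge1$, every network $f$ with $L$ hidden layers and every $\gamma\in(0,1/2]$, the number of mistakes is at most*

$$C\left(\frac{L\log(L/\gamma)}{\gamma^4}+\frac q{\gamma^2}\right)+4E.$$

*Here $E$ counts the rounds in which $y_t\ne f(x_t)$ or $f$ does not have margin $(\gamma,2^{-23}\gamma^2)$ at $x_t$. For $L=1$, the logarithm can be dropped.*

Both results are proved in Appendix B. The number of labels enters only additively, through $q=\log_2Y$.

**Remark 6.** The tolerated fraction of neurons without margin has the right order. Take the inputs $(1,z)/\sqrt2$ with $z\in[0,1]$, and a first layer of $\lfloor\gamma^{-2}\rfloor$ neurons. Let one of them be an arbitrary threshold in $z$, and let the others have weight $(1,0)$. Let every later layer be a single neuron that copies the threshold. This network has margin $(\gamma,2\gamma^2)$ at all these inputs, and thresholds on an interval force arbitrarily many mistakes.

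## 5. Lower Bounds

**Theorem 7.** *Suppose $\gamma\le c$ and $1\le L,q\le e^{c/\gamma^2}$. Then:*

*(a) $\mathrm{OPT}(L,\gamma,q)\ge cL\gamma^{-4}$;*

*(b) $\mathrm{OPT}(L,\gamma,q)\ge cL\gamma^{-4}\log(L/\gamma)$, provided that $L\ge C\log\log(1/\gamma)$;*

*(c) $\mathrm{OPT}(L,\gamma,q)\ge cq\gamma^{-2}$.*

The proof is in Appendix C. For (b), we place about $\gamma^{-2}$ memory neurons in each layer, each of which recognizes about $\gamma^{-2}$ addresses. The identity of the neuron that recognizes an address carries about $\log(L/\gamma)$ bits, and the rest of the network reads these bits without losing the margin. Together with Theorem 5, this gives (iii).

**Corollary 8.** *If $\gamma\le c$, $\ q\le e^{c/\gamma^2}$ and $C\log\log(1/\gamma)\le L\le e^{c/\gamma^2}$, then*

$$\mathrm{OPT}(L,\gamma,q)=\Theta\left(\frac{L\log(L/\gamma)}{\gamma^4}+\frac q{\gamma^2}\right).$$

*For the same $\gamma$ and $q$, we have $\mathrm{OPT}(1,\gamma,q)=\Theta(\gamma^{-4}+q\gamma^{-2})$.*

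The lower bounds come from shattering a fixed set of inputs, so they hold for randomized learners up to a factor of two. For $q=1$, it also follows that the largest set shattered with margin $\gamma$ has size of the order given in Corollary 8.

## 6. Effect of Depth

An upper limit on $L$ in Theorem 7 is necessary, because a network with margins can carry only $O(\gamma^{-2})$ bits about its input past its first few layers.

**Lemma 9.** *Let $l_0=\lfloor\log_2(1/\gamma)\rfloor+2$, and consider a network with at least $l_0$ hidden layers. On the inputs at which it has margin $\gamma$, the pattern $s^{(l_0)}(x)$ takes at most $e^{13/\gamma^2}$ values.*

All later layers can therefore be replaced by a lookup table, which leads to (iv).

**Theorem 10.** *For every $L$, we have $\mathrm{OPT}(L,\gamma,1)\le e^{C/\gamma^2}$. If $\gamma\le c$ and $L\ge e^{c/\gamma^2}$, then $\mathrm{OPT}(L,\gamma,1)=e^{\Theta(1/\gamma^2)}$.*

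Finally, we show that the Hilbert structure in (2) is essential. Since $\|w^{(l)}_i\|_1\le\sqrt{d_{l-1}}$, margin $\gamma$ implies that each neuron above the first layer is a weighted vote with advantage $\gamma$:

$$\big|\langle w^{(l)}_i,s^{(l-1)}(x)\rangle\big|\ge\gamma\,\|w^{(l)}_i\|_1\qquad(l\ge2). \tag{4}$$

Condition (4) is enough to unfold the network into a tree. No argument that uses only this condition above the first layer can avoid the exponential.

**Proposition 11.** *Let $\gamma\le1/4$. Networks with $L$ hidden layers that have margin $\gamma$ in the first layer and satisfy (4) can shatter $\lfloor1/(2\gamma)\rfloor^L$ points.*

The results of this section are proved in Appendix D.

## 7. Related Works

**Online learning of networks.** The closest work is that of Daniely, Mehalel and Mossel (2025), who introduced the model. To our knowledge, their bound was the best available in it. Rakhlin, Sridharan and Tewari (2015) gave regret bounds for norm-constrained networks with Lipschitz activations. Doron-Arad, Mehalel and Mossel (2026) studied realizable online regression for ReLU networks, with bounds that depend on the width.

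**Sampling neurons.** Replacing a vote with a margin by a random subvote goes back to Schapire et al. (1998). We take the representation (2), and the use of one shared sample per layer in place of a tree, from Chen (2024). Shamir (2026) also samples hidden coordinates layer by layer, to bound Rademacher complexity under Frobenius and operator norm constraints. These last two results, like those of Golowich, Rakhlin and Shamir (2018), contain a product of Lipschitz constants over the layers, which is of order $\gamma^{-L}$ in our setting.

**Tools for the upper bound.** Gaussian changes of measure are standard in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Daniely and Granot (2019, 2024) describe neurons by unbiased estimators built from randomly truncated series, and Lemma 2 applies this idea to the sign function. Restoring a noisy signal at every level is the principle behind the multiplexing of von Neumann (1956).

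**Capacity of threshold networks.** Threshold networks with $W$ weights have VC dimension $O(W\log W)$ (Baum and Haussler, 1989), and this order is attained (Maass, 1994). Storing information in the identity of an active neuron is a device from that literature. In our setting the number of weights is unlimited, and the difficulty is to store and read the information while every neuron keeps its margin.

## 8. Conclusions

Under the extended margin assumption, the contributions of the layers to the mistake bound add up rather than multiply. Each layer costs $O(\gamma^{-4}\log(L/\gamma))$ mistakes, and for binary labels the total never exceeds $e^{O(1/\gamma^2)}$.

The results have two limitations. For $2\le L<C\log\log(1/\gamma)$, our upper and lower bounds differ by a factor $O(\log(1/\gamma))$, and beyond depth $e^{c/\gamma^2}$ we determine only the order of the exponent. In addition, our learner integrates over a large prior and is not computationally efficient.

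## Appendix A. Supplementary Materials for Section 3

### A.1 Proof of Lemma 2

Let $\epsilon=\mathbb P(v_0\ne s)$ and $\theta=\mathbb Ev_0=s(1-2\epsilon)$, so that $1-\theta^2=4\epsilon(1-\epsilon)\le1/8$. Each factor $1-v_{2j-1}v_{2j}$ takes values in $\{0,2\}$. Its mean is $1-\theta^2$ and its second moment is $2(1-\theta^2)\le1/4$. By independence and $a_j\le1$,

$$\mathbb EZ^2\le\sum_{j\ge0}2^{-j-1}\,4^{j+1}\,4^{-j}=4.$$

In particular, $Z$ is integrable. Since $\sum_j a_jz^j=(1-z)^{-1/2}$ for $|z|<1$,

$$\mathbb EZ=\theta\sum_{j\ge0}a_j(1-\theta^2)^j=\frac{\theta}{|\theta|}=s.$$

Lastly, $\mathbb E(2N+1)=3$. ∎

### A.2 Proof of Theorem 3

**The measure $Q$.** Give every unit of layer $l$ an independent *tag* $I\sim\mu^{(l)}$, and give output $j$ the tag $j$. A vote inherits the tag of its owner. Draw all $N$ and $\tau$ as under the prior, independently of the tags. For a vote with tag $i$, take a fresh standard Gaussian vector $\zeta$ and set

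$$u=\begin{cases}\sqrt m\,w^{(1)}_i+\zeta&\text{at level }1,\\[2pt] \big(\xi_i(I_1),\dots,\xi_i(I_m)\big)+\zeta&\text{at level }l+1.\end{cases}$$

Here $I_1,\dots,I_m$ are the tags in the block of layer $l$ that the vote reads, and $\xi_i$ is as in (2). Let $Q$ be the resulting law of the parameters, with the tags forgotten. It does not depend on the input.

**Cost.** Extend the prior by independent tags with the same law. The two extended measures give the same law to the tags and to all $N$ and $\tau$. Conditionally on these variables, they differ only in the means of independent Gaussian vectors.

The mean of a level-$1$ vote has squared norm $m$. By (2), the mean of any other vote has expected squared norm $m$, given its tag and all $N$ and $\tau$. The expected number of votes is $3LTm+q$. The chain rule and data processing now give

$$\mathrm{KL}(Q\|P_{L,\gamma})\le \tfrac m2\,(3LTm+q).$$

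**Accuracy.** Fix $x\in\mathcal X$ and omit it from the notation. Call a neuron *safe* if its pre-activation has absolute value at least $\gamma$. Since $m\le2^{13}\gamma^{-2}$, we have $2^{-21}\gamma^2\le\beta/2$. So the unsafe neurons of each hidden layer have measure at most $\beta/2$.

Let $\mathcal G_l$ be the sigma-algebra generated by the tags and parameters of layers $1,\dots,l$, with $\mathcal G_0$ trivial. For $i\in[d_l]$, let $\epsilon^{(l)}_i$ be the conditional probability, given $\mathcal G_{l-1}$, that a fresh vote of level $l$ with tag $i$ differs from $s^{(l)}_i$. Define

$$B_l=\{i:\epsilon^{(l)}_i>1/32\},\qquad \mathcal E_l=\{\mu^{(l)}(B_l)\le\beta\}.$$

Both are determined by $\mathcal G_{l-1}$. For a safe neuron of layer $1$, Chebyshev's inequality gives $\epsilon^{(1)}_i\le1/(m\gamma^2)\le1/32$. Hence $\mathcal E_1$ always holds.

Fix $l\in[L]$, condition on $\mathcal G_{l-1}$, and suppose that $\mathcal E_l$ holds. The pairs $(I,Z)$ of tag and output of the $Tm$ units of layer $l$ are then i.i.d. Given its tag, the votes of a unit are i.i.d. too, because each vote draws its own block index and its own noise. By Lemma 2,

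$$\mathbb E[Z\mid I=j]=s^{(l)}_j,\qquad \mathbb E[Z^2\mid I=j]\le4\qquad\text{for }j\notin B_l. \tag{5}$$

*Claim.* Let $i$ be a safe neuron of layer $l+1$. Under this conditioning, a vote with tag $i$ that reads a fixed block is wrong with probability at most $1/64$.

To prove the claim, let $(I_a,Z_a)_{a\in[m]}$ be the block and put

$$S=\frac1m\sum_{a=1}^m\big(\xi_i(I_a)+\zeta_a\big)\,Z_a\,\mathbf 1[I_a\notin B_l].$$

The vote equals $\operatorname{sgn}S$ unless some $I_a$ lies in $B_l$, which has probability at most $m\beta=1/128$. By (2), (5) and the Cauchy–Schwarz inequality,

$$\big|\mathbb ES-h^{(l+1)}_i\big|=\Big|\int_{B_l}\xi_i(j)\,s^{(l)}_j\,\mu^{(l)}(dj)\Big|\le\sqrt\beta\le\frac\gamma2,$$

$$\operatorname{Var}S\le\frac4m\int(\xi_i^2+1)\,d\mu^{(l)}=\frac8m.$$

Therefore $|S-\mathbb ES|<\gamma/2$ except with probability $32/(m\gamma^2)\le1/128$. In that case $\operatorname{sgn}S=s^{(l+1)}_i$, which proves the claim.

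Now let $l<L$. We can write $\epsilon^{(l+1)}_i=T^{-1}\sum_\tau\epsilon_{i,\tau}$, where $\epsilon_{i,\tau}\in[0,1]$ is the probability, over $\zeta$ alone, of a wrong vote on block $\tau$. This quantity is a function of the tags and outputs in block $\tau$. Under our conditioning, the $T$ terms are therefore independent, and for safe $i$ their means are at most $1/64$ by the claim. Hoeffding's inequality and (3) give, for safe $i$,

$$\mathbb P(i\in B_{l+1}\mid\mathcal G_{l-1})\le e^{-2T/64^2}\le\frac\beta{32L}.$$

Averaging over $i$ and applying Markov's inequality, the safe neurons in $B_{l+1}$ have measure more than $\beta/2$ with conditional probability at most $1/(16L)$. The unsafe neurons have measure at most $\beta/2$. Thus $\mathbb P(\mathcal E_l\setminus\mathcal E_{l+1})\le1/(16L)$.

Summing over $l<L$ shows that $\mathcal E_L$ fails with probability at most $1/16$. Every output neuron is safe, so the claim with $l=L$ bounds the error probability of each output by $1/16+1/64\le1/8$. When $L=1$, Hoeffding's inequality is not used, and $T=1$ suffices. ∎

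## Appendix B. Supplementary Materials for Section 4

### B.1 Proof of Lemma 4

The learner maintains a finite measure on $\Omega$, initially $P$. It predicts each coordinate by the weighted majority of $F_\omega(x_t)_j$. After a mistake, it selects the first wrong coordinate $j_t$ and halves the weight of every $\omega$ with $F_\omega(x_t)_{j_t}\ne y_{t,j_t}$.

Suppose that it makes $M$ mistakes, and let $n(\omega)$ be the number of times the weight of $\omega$ is halved. Each update affects at least half of the total weight, so $\mathbb E_P2^{-n}\le(3/4)^M$. The measure $Q$ of Definition 1 satisfies $\mathbb E_Qn\le M/8+E$. By (1),

$$M\log\tfrac43\le\big(\tfrac M8+E\big)\log2+K.$$

Since $\log\frac43-\frac18\log2>\frac15$, we obtain $M\le5K+4E$. ∎

### B.2 Proof of Theorem 5

Apply Lemma 4 to the mixture $P=\sum_{L,r\ge1}2^{-L-r}P_{L,2^{-r}}$, defined on the disjoint union of the parameter spaces. This mixture depends only on $d$ and $q$.

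Given $f$ and $\gamma$, choose $r\ge1$ with $\gamma'=2^{-r}\in(\gamma/2,\gamma]$. Margin $(\gamma,2^{-23}\gamma^2)$ implies margin $(\gamma',2^{-21}\gamma'^2)$, so Theorem 3 applies to $P_{L,\gamma'}$. Passing to the mixture adds $(L+r)\log2$ to the cost, which is absorbed in the stated bound. For $L=1$, use $T=1$ in the cost. ∎

## Appendix C. Supplementary Materials for Section 5

### C.1 Weighted Layers

We describe networks on a finite set of *addresses*. A *weighted layer* is a finite list of $\{\pm1\}$-valued functions $s_i$ of the address, with positive rational masses $\lambda_i$. For a function $h$ in their span, define the norm

$$\|h\|_*=\min\Big\{\Big(\sum_i\alpha_i^2/\lambda_i\Big)^{1/2}:\ h=\sum_i\alpha_is_i\Big\}.$$

Up to the normalization of the masses, this is the norm of the Hilbert space in Section 2.4.

**Lemma 12.** *Consider weighted layers $0,\dots,L$, each of total mass at most $9$. Suppose that every function in layers $1,\dots,L$, and every output, has the form $\operatorname{sgn}h$, where $|h|\ge1$ at all addresses and $\|h\|_*\le A$ with respect to the preceding layer. Then the outputs are computed by a network with $L$ hidden layers and margin $1/(3A)$, on unit input vectors that depend only on layer $0$.*

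*Proof.* In each layer, choose an integer $p$ such that all $p\lambda_i$ are integers, and take $p\lambda_i$ copies of $s_i$. The width is $p\Lambda$, where $\Lambda\le9$ is the total mass. Use the normalized pattern of layer $0$ as the input.

To compute $h=\sum_i\alpha_is_i$ from a normalized pattern, put weight $\sqrt{p\Lambda}\,\alpha_i/(p\lambda_i)$ on each copy of $s_i$. For optimal coefficients, this weight vector has squared norm $\Lambda\sum_i\alpha_i^2/\lambda_i\le9A^2$. Rescaling it to unit length leaves a margin of at least $1/(3A)$. ∎

Let $n$ be the largest power of two with $36\sqrt n\le1/\gamma$. Then $n\ge c\gamma^{-2}$, and we may assume that $n$ is large. In each construction below we verify Lemma 12 with $A=12\sqrt n$.

Let $H$ be an $n\times n$ Hadamard matrix with rows $H_a$. An address is a triple $(a,b,k)$, represented by three strings in $\{\pm1\}^n$. The first string is $H_a$, the third is $H_k$, and the second will be specified.

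Every layer contains a *bus*, consisting of the constant $1$ with mass $1$ and the $3n$ address bits with mass $1/n$ each. The bus has total mass $4$ and forms all of layer $0$. Each of its members is copied to the next layer with norm at most $\sqrt n$.

Any $g\in\mathbb R^n$ equals $H\alpha$ for $\alpha=H^\top g/n$, and $\|\alpha\|_2^2=\|g\|_2^2/n$. Hence

$$\|g\|_*\le\|g\|_2\quad\text{for every function }g\text{ of one Hadamard-coded address component}. \tag{6}$$

We also use the identity

$$uv=\operatorname{sgn}(u+v-1)-\operatorname{sgn}(u+v+1)+1\qquad(u,v\in\{\pm1\}). \tag{7}$$

A shattered set forces a deterministic learner to make one mistake per point. For parts (a) and (b) it suffices to treat $q=1$, since the output neuron can be repeated.

### C.2 Proof of Theorem 7(a)

We treat $L\le n$, as larger depths are covered by part (b). The addresses are $(a,b,k)\in[n]\times[n]\times[L]$, and $b$ is coded by $H_b$. Fix arbitrary labels $Y^{(k)}_{ab}\in\{\pm1\}$.

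For $l\in[L]$ and $v\in\{\pm1\}^n$, let $u^{(l)}_a(v)=\operatorname{sgn}\sum_bY^{(l)}_{ab}v_b$. For uniformly random $v$, symmetry in $b$ and Khintchine's inequality give

$$\mathbb E_v\big[u^{(l)}_a(v)\,v_b\big]=\kappa\,Y^{(l)}_{ab},\qquad \kappa=\frac1n\,\mathbb E\Big|\sum_bv_b\Big|\ge\frac1{\sqrt{3n}}.$$

For every $v$, add to layer $l$ the two neurons

$$p^\pm_v=\operatorname{sgn}\big(u^{(l)}_a(v)+v_b\pm1-4\cdot\mathbf 1[k\ne l]\big),$$

each with mass $2^{-n}$. Their pre-activations are odd integers. Writing $\mathbf 1[k\ne l]=1-\mathbf 1[k=l]$ and using (6), we see that they have norm at most $2\sqrt n+9$.

Both neurons equal $-1$ when $k\ne l$. Together with (7), this gives

$$G_l:=Y^{(l)}_{ab}\,\mathbf 1[k=l]=\kappa^{-1}\Big(\mathbb E_v[p^-_v-p^+_v]+\mathbf 1[k=l]\Big).$$

Thus $\|G_l\|_*\le(\sqrt2+1)\sqrt{3n}\le5\sqrt n$ with respect to layer $l$.

Finally, add to layer $l$ a neuron $z_l$ of mass $1$, where $z_1=1$ and $z_{l+1}=\operatorname{sgn}(z_l+2G_l)$. These pre-activations are odd integers and have norm at most $1+10\sqrt n$. Each hidden layer has total mass $7$, and the output $z_{L+1}$ equals $Y^{(k)}_{ab}$. By Lemma 12, the $Ln^2$ addresses are shattered with margin $\gamma$. ∎

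### C.3 Proof of Theorem 7(b)

Let $D=\lceil\log_2\log_2n\rceil$. The hypotheses, with suitable constants, ensure that $2D+2\le L\le e^{n/32}$. Let $R$ be the largest power of two not exceeding $L/2$, and set $U=nR$ and $J=\log_2U$. Then $U\le e^{n/16}$ and $J\le n$.

Choose $\phi_1,\dots,\phi_U\in\{\pm1\}^n$ with $\langle\phi_b,\phi_{b'}\rangle\le n/2$ for $b\ne b'$. Such strings exist, because a random pair violates the condition with probability at most $e^{-n/8}$ and there are fewer than $U^2/2$ pairs. The addresses are $(a,b,k)\in[n]\times[U]\times[J]$, and $b$ is coded by $\phi_b$.

**Product neurons.** For all $i,j\in[n]$, add to every hidden layer the two neurons $\operatorname{sgn}(H_{ai}+\phi_{bj}\pm1)$, each with mass $n^{-2}$. Their total mass is $2$. Their pre-activations are odd integers and have norm at most $\sqrt{2n+1}$.

For a map $F$ from a subset of $[n]$ to $[U]$, define

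$$G_F(a,b)=\begin{cases}\langle\phi_{F(a)},\phi_b\rangle/n&\text{if }a\in\operatorname{dom}F,\\ 0&\text{otherwise.}\end{cases}$$

It equals $1$ if $F(a)=b$, and it is at most $1/2$ otherwise. By orthogonality of the rows of $H$,

$$G_F=\sum_{i,j}\alpha_{ij}H_{ai}\phi_{bj},\qquad \alpha_{ij}=\frac1{n^2}\sum_{a'\in\operatorname{dom}F}H_{a'i}\,\phi_{F(a'),j},\qquad \sum_{i,j}\alpha_{ij}^2=\frac{|\operatorname{dom}F|}{n^2}\le\frac1n.$$

Expanding each product by (7) and using the Cauchy–Schwarz inequality for the constant term, we get

$$\|G_F\|_*^2\le2n^2\sum_{i,j}\alpha_{ij}^2+\Big(\sum_{i,j}\alpha_{ij}\Big)^2\le3n. \tag{8}$$

**Memory neurons.** Fix a bijection $p\mapsto\chi_p$ from $[U]$ to $\{\pm1\}^J$, and let $\pi_1,\dots,\pi_n$ be arbitrary permutations of $[U]$. For $p\in[U]$, put $F_p(a)=\pi_a(p)$ and define the memory neuron

$$\operatorname{sgn}\big(4G_{F_p}(a,b)+\chi_p(k)-4\big).$$

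Its pre-activation equals $1$ if $\pi_a(p)=b$ and $\chi_p(k)=1$, and it is at most $-1$ otherwise. By (6) and (8), its norm is at most $4\sqrt{3n}+\sqrt n+4\le12\sqrt n$. Reading $+1$ as true, the OR of all memory neurons is

$$f_\pi(a,b,k)=\chi_{\pi_a^{-1}(b)}(k). \tag{9}$$

Split the memory neurons into $R$ banks of size $n$, and put bank $r$ in layer $r+1$.

**Reading a bank.** Let $g_j=\min\{n,\,2^{2^j+j-1}\}$ for $0\le j\le D$. These are nondecreasing powers of two, with $g_0=1$ and $g_D=n$.

Stage $j$ of bank $r$ lies in layer $r+1+j$. It consists of the $n/g_j$ ORs of consecutive groups of $g_j$ neurons of the bank, each with mass $\lambda_j=2^{-j}g_j/n$. Stage $0$ is the bank itself, and stage $j$ has total mass $2^{-j}$.

A neuron of stage $j+1$ is the OR of $\nu=g_{j+1}/g_j$ neurons $s_1,\dots,s_\nu$ of stage $j$. We give it the pre-activation $h=s_1+\dots+s_\nu+\nu-1$, which satisfies $|h|\ge1$. Since $\nu\lambda_j\le1$,

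$$\|h\|_*\le\sqrt{\nu/\lambda_j}+\nu\le2\sqrt{\nu/\lambda_j},\qquad \frac\nu{\lambda_j}=\frac{2^j\,n\,g_{j+1}}{g_j^2}\le4n.$$

For the last inequality, if $g_j<n$ then $g_{j+1}\le2^{2^{j+1}+j}=4\cdot2^{-j}g_j^2$. If $g_j=n$, the ratio is $2^j\le n$. Hence $\|h\|_*\le4\sqrt n$.

**Combining the banks.** Let $o_r$ be the single neuron in stage $D$ of bank $r$. Add to each hidden layer $l$ a neuron $z_l$ of mass $1$. It equals $-1$ for $l\le D+2$. For $l=r+D+2$ with $r\in[R]$, it equals $\operatorname{sgn}(z_{l-1}+o_r+1)$, and afterwards it copies $z_{l-1}$. These pre-activations are odd integers and have norm at most $2+2^{D/2}\le4\sqrt n$.

Since $R+D+2\le L+1$, the output $z_{L+1}$ equals $f_\pi$. A layer contains at most one stage with each index $j$, so its total mass is at most $4+2+2+1=9$. By Lemma 12, every $f_\pi$ is computed with margin $\gamma$ at all addresses, and the input vectors do not depend on $\pi$.

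**Counting.** There are $W=nUJ$ addresses. By (9), distinct tuples of permutations give distinct functions, so the number of functions is

$$(U!)^n\ge U^{nU/2}=2^{W/2}.$$

By the Sauer–Shelah lemma, a class on $W$ points with VC dimension at most $W/10$ has at most $\sum_{i\le W/10}\binom Wi\le2^{0.47W}$ members. Hence some set of more than

$$\frac W{10}=\frac{n^2R\log_2(nR)}{10}\ \ge\ c\,\frac{L\log(L/\gamma)}{\gamma^4}$$

addresses is shattered. Here we used $R>L/4$, $\ n\ge c\gamma^{-2}$ and, for small $\gamma$, $\ n/4\ge1/\gamma$. ∎

### C.4 Proof of Theorem 7(c)

Use the bus and the product neurons of Appendix C.3 with $U=q\le e^{n/16}$ and $k=1$. Given arbitrary sets $A_1,\dots,A_q\subseteq[n]$, let $F_j$ be the constant map from $A_j$ to $j$, and let output $j$ be $\operatorname{sgn}(4G_{F_j}-3)$. This pre-activation has absolute value at least $1$, and by (8) its norm is at most $12\sqrt n$.

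At the address $(a,b,1)$, all outputs other than output $b$ equal $-1$, and output $b$ equals $1$ exactly when $a\in A_b$. Each of the $nq$ addresses therefore has two possible labels, and these can be chosen independently. This forces $nq$ mistakes. ∎

## Appendix D. Supplementary Materials for Section 6

### D.1 Proof of Lemma 9

We use the packing bound of Haussler (1995). In a family of sign vectors with VC dimension $V$, any subfamily whose pairwise normalized Hamming distances exceed $\epsilon\in(0,1]$ has at most $e(V+1)(2e/\epsilon)^V$ members.

Let $\mathcal X$ be the set of inputs at which the network has margin $\gamma$. We construct nested partitions of $\mathcal X$ such that, on each cell of level $l$, the vectors $x^{(l)}$ lie in a ball of radius $2^{-l}$. At level $0$ there is one cell.

Fix a cell of level $l-1$, and let $o$ be the center of its ball. Let $V$ be the VC dimension of the patterns $s^{(l)}(x)$ on this cell, viewed as functions of the neuron index. Take $V$ shattered neurons, with weights $w_1,\dots,w_V$. For each $\sigma\in\{\pm1\}^V$, some input $x_\sigma$ in the cell satisfies $\sigma_i\langle w_i,x_\sigma^{(l-1)}\rangle\ge\gamma$ for all $i$. Summing over $i$ gives

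$$V\gamma\le2^{1-l}\Big\|\sum_i\sigma_iw_i\Big\|+\Big\langle\sum_i\sigma_iw_i,\,o\Big\rangle.$$

Averaging over $\sigma$ yields $V\gamma\le2^{1-l}\sqrt V$, that is, $V\le4^{1-l}\gamma^{-2}$.

If $V=0$, the cell has a single pattern and we keep it whole. Otherwise, take a maximal packing of its patterns with $\epsilon=4^{-l-1}$, and split the cell according to a nearest member of the packing. Each part has Euclidean radius at most $2\sqrt\epsilon=2^{-l}$ in layer $l$. The number of parts is at most $e(V+1)(2e\,4^{l+1})^V\le e^{7lV}$. At every level, the number of cells is therefore at most

$$\exp\Big(7\gamma^{-2}\sum_{l\ge1}l\,4^{1-l}\Big)\le e^{13/\gamma^2}.$$

For $l=l_0$ we have $4^{1-l}\gamma^{-2}<1$, so $V=0$. Thus $s^{(l_0)}$ is constant on each cell of level $l_0-1$. ∎

### D.2 Proof of Theorem 10

If $L<l_0$, the upper bound follows from Theorem 5. Otherwise, let $S=\lceil e^{13/\gamma^2}\rceil$, and let $\mathcal X$ be the set of inputs at which the target $f$ has margin $\gamma$.

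By Lemma 9, layer $l_0$ has at most $S$ patterns on $\mathcal X$. Some $S$ of its neurons, with repetition allowed, distinguish all these patterns: as long as two patterns agree on the chosen neurons, add a neuron that separates them, which increases the number of classes. Hence there is a set $\mathcal T\subseteq\{\pm1\}^S$ of size at most $S$ such that, on $\mathcal X$, we have $f(x)=1$ exactly when the values of these neurons form an element of $\mathcal T$.

The chosen neurons are the outputs of a network with $l_0-1$ hidden layers and margin $\gamma$ on $\mathcal X$. By Theorem 3 with $q=S$, this network is encoded on $\mathcal X$ at a cost $K\le e^{C/\gamma^2}$.

Form a new prior from $r$ independent copies of that prior, where $r$ is the smallest odd integer with $r\ge4\log(8S)$, and a uniformly random subset of $\{\pm1\}^S$ of size at most $S$. Its predictor takes coordinatewise majorities over the copies and tests whether the result lies in the subset.

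Take the product of the $r$ encoding measures and the point mass at $\mathcal T$. At any $x\in\mathcal X$, Hoeffding's inequality bounds the probability that some majority is wrong by $Se^{-2r(3/8)^2}\le1/8$. So the new prior encodes $f$ on $\mathcal X$ at cost

$$rK+S\log(2^S+1)=e^{O(1/\gamma^2)}.$$

Lemma 4 now gives the upper bound.

For the lower bound, note that $\mathrm{OPT}(L,\gamma,1)$ is nondecreasing in $L$, since an output neuron can be turned into a hidden layer of width one and copied with margin $1$. It remains to apply Theorem 7(a) at depth $\lfloor e^{c/\gamma^2}\rfloor$. ∎

### D.3 Proof of Proposition 11

Let $r=\lfloor1/(2\gamma)\rfloor$ and $x_i=(e_0+e_i)/\sqrt2$ for $i\in[r^L]$, where $e_0,e_1,\dots$ are orthonormal. Given labels $y_i$, let neuron $i$ of the first layer have weight $(2e_i-e_0)/\sqrt5$ if $y_i=1$, and weight $-e_0$ otherwise. Add a constant neuron with weight $e_0$. All these neurons have margin at least $1/\sqrt{10}\ge\gamma$ at every $x_j$. Neuron $i$ equals $1$ at $x_j$ exactly when $j=i$ and $y_i=1$.

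Let layers $2,\dots,L+1$ form a complete OR tree of fan-in $r$ over the neurons $i\in[r^L]$, with the constant neuron copied through the hidden layers. An OR gate has pre-activation $s_1+\dots+s_r+(r-1)$. Its absolute value is at least $1$, and its weights have $\ell_1$-norm $2r-1\le1/\gamma$. Hence (4) holds, and the output at $x_j$ is $y_j$. ∎
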